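# RELATIVE GUARANTEES FOR APPROXIMATING DISTRIBUTIONS VIA ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy mechanism can increase the distance between a statistic and its approximating distribution. Wang, Kifer, Lee and Karwa bounded this increase in the Kolmogorov-Smirnov distance. They proved their theorem by multidimensional integration by parts, and then specialized it to mechanisms that add noise.

In this paper we argue in the opposite direction. The additive case takes one line. The general theorem follows because, at any fixed output threshold, every mechanism it covers is a weighted difference of two additive mechanisms. We also correct an index set in the published statement and show that the resulting constant cannot be improved.

*Key words and phrases:* Differential Privacy, Kolmogorov-Smirnov Distance, Additive Noise.

## 1. Introduction

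Tests and confidence intervals under differential privacy [Dwork et al., 2006] need the distribution of $M(\mathbf X)$, where $\mathbf X$ is a statistic and $M$ is a randomized mechanism. If $\mathbf Y$ is a classical approximation to $\mathbf X$, the recipe of Wang et al. [2018] approximates $M(\mathbf X)$ by $M(\mathbf Y)$. Their Theorem 5.2, which we take as their main theorem, bounds the private approximation error by a multiple of the non-private one. For the most familiar mechanism, such a bound is immediate.

**Example 1.1.** *Let $X$ be a standardized sum, let $Y$ be its Gaussian approximation, and suppose their cdfs differ by at most $\delta$. Add independent Laplace noise $Z$ to each. Once the value $z$ of the noise is fixed, comparing the noisy variables at $t$ is the same as comparing $X$ and $Y$ at $t-z$. The error is at most $\delta$ for every $z$, and hence also on average.*

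The general theorem appears to need more, since it allows mechanisms that are nonlinear, are not monotone, or change the dimension. We show that it reduces to this example. The paper contains the following.

- We derive the main theorem from the additive case. This removes the integration-by-parts theorem used in the original proof, as well as the separate calculation for additive noise. No densities for $\mathbf X$, $\mathbf Y$ or $M$ appear.
- We confirm that nothing is lost. The bound holds at each threshold separately, and its constant is optimal. One supremum in the published statement has the wrong range, as a small counterexample shows.
- We obtain the total variation guarantee [Wang et al., 2018, Theorem 5.1] from the same lemma, without its factor of 2.

The original proof is already short, so the gain is modest and lies in structure and prerequisites. We do not eliminate Fubini's theorem. It remains in the textbook formula for the cdf of an independent sum, which is the only result that our proof of the main bound cites.

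Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the guarantees, and Section 5 gives an application. Proofs are collected in Appendix A, where A.1 and A.2 form the entire proof of the main theorem.

## 2. Related Work

Wang et al. [2018] proceed in three stages. They first prove an integration-by-parts identity for two $\sigma$-finite measures (their Theorem A.1). They then expand the output probabilities in densities and apply that identity twice, in a calculation involving four base measures (Theorem 5.2). Finally, they treat translation-invariant mechanisms by a chain of substitutions (Corollary 5.3).

Their theorem is an inequality of Koksma-Hlawka type [Koksma, 1942, Hlawka, 1961]: an integration error is bounded by a discrepancy times a variation. Götz [2002] proved a version for general measures by Abel summation. Aistleitner and Dick [2015] simplified this by representing the integrand through a signed measure. Theirs is the closest earlier argument we know. Once the representation is given, it rests on the same exchange of integrals as that of Wang et al. [2018]. Berkes and Borda [2020] give a one-dimensional version for two random variables, and Ansari [2022] develops multivariate integration by parts on unbounded domains.

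The ingredients of our proof are classical. That independent noise cannot increase the Kolmogorov-Smirnov distance is known as *regularity* in the theory of probability metrics [Zolotarev, 1976]. Wang et al. [2018] themselves condition on the noise when treating a different metric in their Lemma 6.2. Splitting into positive and negative parts is the Jordan decomposition, and the link between convolution and integration by parts is standard [Feller, 1971, Chapter V]. Our optimality statement is a duality argument of the kind studied by Müller [1997]. We claim only the arrangement of these facts into a reduction, and the correction in Section 4.2.

## 3. Notation and Background

The symbol $\preceq$ compares vectors coordinate by coordinate, and $F_{\mathbf X}(s)=P(\mathbf X\preceq s)$. Sets and functions are Borel, measures are nonnegative, and integrals are Lebesgue integrals. For $\mathcal L\subseteq\mathbb R^k$, put

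$$d_{KS(\mathcal L)}(\mathbf X,\mathbf Y)=\sup_{s\in\mathcal L}|F_{\mathbf X}(s)-F_{\mathbf Y}(s)|,\qquad d_V(\mathbf X,\mathbf Y)=\sup_A|P(\mathbf X\in A)-P(\mathbf Y\in A)|.$$

We omit $\mathcal L$ when it is the whole space.

A *mechanism* $M:\mathbb R^k\to\mathbb R^\ell$ is a randomized function whose randomness is independent of its input. Its *conditional cdf* is $H(t\mid x)=P(M(x)\preceq t)$, so that $P(M(\mathbf X)\preceq t)=E[H(t\mid\mathbf X)]$.

We use the convolution formula: if $\mathbf X$ and $\mathbf Z$ are independent random vectors, then

$$P(\mathbf X+\mathbf Z\preceq t)=E[F_{\mathbf X}(t-\mathbf Z)].\tag{1}$$

## 4. Relative Guarantees

In this section we state the additive case, pass from it to general mechanisms, and then examine the constant. Throughout, $\mathbf X$ and $\mathbf Y$ are arbitrary random vectors in $\mathbb R^k$, and $\mathcal L\subseteq\mathbb R^k$.

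**4.1. Reduction to Additive Noise.** We begin by recording Example 1.1 in general form.

**Lemma 4.1.** *Let $t\in\mathbb R^k$, and let $\mathbf Z$ be independent of $(\mathbf X,\mathbf Y)$ with $t-\mathbf Z\in\mathcal L$ almost surely. Then*

$$|P(\mathbf X+\mathbf Z\preceq t)-P(\mathbf Y+\mathbf Z\preceq t)|\le d_{KS(\mathcal L)}(\mathbf X,\mathbf Y).$$

Appendix A.1 contains the proof.

The condition on $\mathbf Z$ holds for every $t$ if $\mathcal L=\mathbb R^k$. It also holds if $\mathbf Z$ has a Lebesgue density and $\mathcal L$ omits only a Lebesgue null set. This gives the additive-noise guarantee for which Wang et al. [2018] use their Corollary 5.3. The main theorem follows from it.

**Theorem 4.2** (Wang et al. [2018], Theorem 5.2)**.** *Let $M:\mathbb R^k\to\mathbb R^\ell$ be a mechanism with conditional cdf $H$. Suppose that a measure $\mu$ and a function $\bar g^\dagger$ satisfy:*

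- *$H(t\mid x)=\int_{s\succeq x}\bar g^\dagger(t\mid s)\,d\mu(s)$ for all $t$ and $x$;*
- *$\mu(\mathbb R^k\setminus\mathcal L)=0$.*

*Write $c(t)=\int|\bar g^\dagger(t\mid s)|\,d\mu(s)$. Then for every $t\in\mathbb R^\ell$,*

$$|P(M(\mathbf X)\preceq t)-P(M(\mathbf Y)\preceq t)|\le c(t)\,d_{KS(\mathcal L)}(\mathbf X,\mathbf Y).$$

*In particular, $d_{KS}(M(\mathbf X),M(\mathbf Y))\le d_{KS(\mathcal L)}(\mathbf X,\mathbf Y)\,\sup_{t\in\mathbb R^\ell}c(t)$.*

Appendix A.2 contains the proof.

The idea is that the first condition already describes additive noise. If $\bar g^\dagger(t\mid\cdot)$ is the probability density of some vector $t-\mathbf U$, the condition reads $H(t\mid x)=P(x+\mathbf U\preceq t)$. Any integrable function is a weighted difference of two probability densities, and the weights can be chosen to add up to its $L_1$ norm.

The same lemma handles mechanisms with no structure at all. The next result is a case of the classical data processing inequality, and it implies Theorem 5.1 of Wang et al. [2018].

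**Corollary 4.3.** *Every mechanism $M$ satisfies $d_{KS}(M(\mathbf X),M(\mathbf Y))\le d_V(\mathbf X,\mathbf Y)$.*

Appendix A.3 contains the proof.

**4.2. The Optimal Constant.** The published theorem has $\sup_{t\in\mathcal L}c(t)$ where we have $\sup_{t\in\mathbb R^\ell}c(t)$. This appears to be a misprint, since $t$ belongs to the output space and $\mathcal L$ lies in the input space. When $k=\ell$, Theorem 4.2 allows $t$ to be restricted to $\mathcal L$ on both sides. Restricting it on the right alone gives a false statement.

**Example 4.4.** *Take $k=\ell=1$ and $\mathcal L=\mathbb Z$, with $\mu$ the counting measure on $\mathbb Z$. Let $M(x)=1/2$ for $1<x\le2$, and $M(x)=\lceil x\rceil$ otherwise. For $1/2\le t<1$,*

$$H(t\mid x)=\mathbb 1_{\{x\le0\}}-\mathbb 1_{\{x\le1\}}+\mathbb 1_{\{x\le2\}},$$

*so $c(t)=3$. For every other $t$ there is an integer $j$ with $H(t\mid x)=\mathbb 1_{\{x\le j\}}$, so $c(t)=1$. Thus both conditions hold and $\sup_{t\in\mathcal L}c(t)=1$.*

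*Now let $X=1$ and let $Y$ be uniform on $\{0,2\}$. Then $d_{KS(\mathcal L)}(X,Y)=1/2$. However, $M(X)=1$ and $M(Y)\le1/2$, so $d_{KS}(M(X),M(Y))=1$.*

In fact, the published inequality holds for all inputs only when its constant equals ours.

**Theorem 4.5.** *Let $M$ satisfy the conditions of Theorem 4.2, with every $c(t)$ finite. Suppose $C\ge0$ and $d_{KS}(M(\mathbf X),M(\mathbf Y))\le C\,d_{KS(\mathcal L)}(\mathbf X,\mathbf Y)$ for all $\mathbf X,\mathbf Y$. Then $C\ge\sup_{t\in\mathbb R^\ell}c(t)$.*

Appendix A.4 contains the proof. No other result depends on it.

## 5. An Application

We return to the noisy sum of Example 1.1. Let $X_1,\dots,X_n$ be i.i.d. with mean $0$, variance $\sigma^2>0$ and $E|X_i|^3=\rho<\infty$, and let $Y\sim N(0,1)$. The Berry-Esseen theorem [Feller, 1971, Section XVI.5] states that $d_{KS}\big(\sum_iX_i/(\sigma\sqrt n),Y\big)\le3\rho/(\sigma^3\sqrt n)$. By Lemma 4.1, any independent noise $Z$ satisfies

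$$d_{KS}\left(\frac{Z+\sum_iX_i}{\sigma\sqrt n},\;Y+\frac{Z}{\sigma\sqrt n}\right)\le\frac{3\rho}{\sigma^3\sqrt n}.$$

For Laplace noise this is Corollary 5.5 of Wang et al. [2018]. Their Corollary 5.3 asks the noise and $Y$ to share a base measure. Lemma 4.1 does not, so it applies directly to integer-valued noise as well.

## 6. Conclusions

The relative guarantee of Wang et al. [2018] follows from two applications of its additive special case. Its constant is the largest total weight of the two additive mechanisms that reproduce $M$ at a threshold, and no smaller constant works for all inputs.

## Appendix A. Proofs

We abbreviate $\delta=d_{KS(\mathcal L)}(\mathbf X,\mathbf Y)$.

### A.1. Proof of Lemma 4.1.

**Lemma 4.1.** *If $\mathbf Z$ is independent of $(\mathbf X,\mathbf Y)$ and $t-\mathbf Z\in\mathcal L$ almost surely, then $|P(\mathbf X+\mathbf Z\preceq t)-P(\mathbf Y+\mathbf Z\preceq t)|\le\delta$.*

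*Proof.* By (1), the difference is the mean of $(F_{\mathbf X}-F_{\mathbf Y})(t-\mathbf Z)$, which lies in $[-\delta,\delta]$ almost surely. □

### A.2. Proof of Theorem 4.2.

**Theorem 4.2.** *If $H(t\mid x)=\int_{s\succeq x}\bar g^\dagger(t\mid s)\,d\mu(s)$ and $\mu(\mathbb R^k\setminus\mathcal L)=0$, then $|P(M(\mathbf X)\preceq t)-P(M(\mathbf Y)\preceq t)|\le c(t)\,\delta$ for every $t\in\mathbb R^\ell$.*

*Proof.* Fix $t$ with $c(t)<\infty$. Normalize the positive and negative parts of $\bar g^\dagger(t\mid\cdot)$ to write it as $ap-bq$, where $p,q$ are probability densities with respect to $\mu$, the weights $a,b$ are nonnegative, and $a+b=c(t)$. A term of weight zero is omitted.

Choose $\mathbf U,\mathbf V$ in $\mathbb R^k$, independent of $(\mathbf X,\mathbf Y)$, so that $-\mathbf U$ and $-\mathbf V$ have densities $p$ and $q$. The hypotheses now say that $-\mathbf U,-\mathbf V\in\mathcal L$ almost surely, and that

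$$H(t\mid x)=a\,P(x+\mathbf U\preceq 0)-b\,P(x+\mathbf V\preceq 0).$$

Averaging over the law of $\mathbf X$ gives

$$P(M(\mathbf X)\preceq t)=a\,P(\mathbf X+\mathbf U\preceq 0)-b\,P(\mathbf X+\mathbf V\preceq 0),\tag{2}$$

and the same holds for $\mathbf Y$. By Lemma 4.1 at the threshold $0\in\mathbb R^k$, replacing $\mathbf X$ by $\mathbf Y$ changes each probability on the right by at most $\delta$. The left side therefore changes by at most $(a+b)\delta=c(t)\,\delta$. □

*Remark.* The original proof also needs $c(t)<\infty$. If $c(t)=\infty$ the bound is vacuous, unless $\delta=0$ and one reads $\infty\cdot0$ as $0$. It remains true under that reading. Let $x^{(n)}$ have coordinates $\max(x_i,-n)$. The mechanism $x\mapsto M(x^{(n)})$ satisfies the hypotheses with $\bar g^\dagger(t\mid\cdot)$ cut off to the orthant $\{s\succeq(-n,\dots,-n)\}$. This function is integrable, because its Lebesgue integral is a value of $H$. The finite case gives $E[H(t\mid\mathbf X^{(n)})]=E[H(t\mid\mathbf Y^{(n)})]$, and bounded convergence lets us send $n\to\infty$.

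### A.3. Proof of Corollary 4.3.

**Corollary 4.3.** *Every mechanism $M$ satisfies $d_{KS}(M(\mathbf X),M(\mathbf Y))\le d_V(\mathbf X,\mathbf Y)$.*

*Proof.* Fix $t$. Put $X'=-H(t\mid\mathbf X)$ and $Y'=-H(t\mid\mathbf Y)$, and let $U$ be an independent uniform variable on $[0,1]$. Then $P(M(\mathbf X)\preceq t)=P(X'+U\le0)$, and likewise for $\mathbf Y$. By Lemma 4.1 on the real line, these two probabilities differ by at most $d_{KS}(X',Y')$. This is at most $d_V(\mathbf X,\mathbf Y)$, since the events $X'\le u$ and $Y'\le u$ ask whether $\mathbf X$ and $\mathbf Y$ lie in the same Borel set. □

### A.4. Proof of Theorem 4.5.

**Theorem 4.5.** *Under the conditions of Theorem 4.2 with every $c(t)$ finite, if $C\ge0$ and $d_{KS}(M(\mathbf X),M(\mathbf Y))\le C\delta$ for all $\mathbf X,\mathbf Y$, then $C\ge\sup_{t\in\mathbb R^\ell}c(t)$.*

*Proof.* The total variation of a finite signed Borel measure $\lambda$ on $\mathbb R^k$ is the supremum of $\int\varphi\,d\lambda$ over smooth, compactly supported $\varphi$ with $|\varphi|\le1$. This is the Riesz representation theorem [Rudin, 1987, Theorem 6.19] combined with uniform approximation by such functions.

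Fix $t$ with $c(t)>0$, and let $0<r<c(t)$. Choose $\varphi$ as above with $\int\varphi(s)\,\bar g^\dagger(t\mid s)\,d\mu(s)>r$. The function $\psi=\partial_1\cdots\partial_k\varphi$ satisfies $\int_{x\preceq s}\psi(x)\,dx=\varphi(s)$ and $\int\psi(x)\,dx=0$. Its positive and negative parts thus have a common integral $m$, which is positive because $\varphi\ne0$.

Let $\mathbf X$ and $\mathbf Y$ have Lebesgue densities $\psi^+/m$ and $\psi^-/m$. Then $F_{\mathbf X}-F_{\mathbf Y}=\varphi/m$, so $\delta\le1/m$. By (2) and (1),

$$\frac Cm\ge P(M(\mathbf X)\preceq t)-P(M(\mathbf Y)\preceq t)=\int(F_{\mathbf X}-F_{\mathbf Y})(ap-bq)\,d\mu>\frac rm.$$

Letting $r\uparrow c(t)$ gives $C\ge c(t)$. □
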